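# Testing random variables for independence under an unknown restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given samples of a distribution $A$ over $[n]\times[m]$, where $2\le m\le n$, we ask whether $A$ is the restriction of a product distribution to some unknown set of pairs, or is $\epsilon$-far in the $L_1$ norm from every such restriction. We show that $\Omega(n^{6/7}m^{4/7})$ samples are necessary. We give a test that uses $\tilde O((n^{6/7}m^{4/7}+(nm)^{3/4})\,\mathrm{poly}(\epsilon^{-1}))$ samples, which matches the lower bound up to $\mathrm{poly}(\log n,\epsilon^{-1})$ factors whenever $m\le n^{3/5}$.

For larger $m$, we obtain matching bounds when the unknown set has probability at least $n^{-1/7}m^{-3/7}$ under the product distribution. For square tables the complexity is then $\tilde\Theta(n^{10/7})$, compared with $\Theta(n)$ for ordinary independence.

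## 1 Introduction

Nora audits an online marketplace, and finds that the postal codes of buyers and sellers are strongly dependent. The company replies that its customers choose sellers with no regard to location. It is just that between certain pairs of codes no carrier delivers, so those orders never reach the books. Nobody has a list of these pairs. Can Nora check the explanation?

Call $A$ *quasi-independent* if it is the restriction $(P_1\times P_2)_{|E}$ of a product distribution to a set $E\subseteq[n]\times[m]$. We call $(P_1\times P_2)(E)$ the *survival probability*. None of $P_1$, $P_2$ and $E$ is known. How many samples distinguish a quasi-independent $A$ from one that is $\epsilon$-far from all quasi-independent distributions?

Restriction is a basic tool in the independence test of Batu, Fischer, Fortnow, Kumar, Rubinfeld and White [2], which uses the fact that restricting to a *rectangle* preserves independence. Our question is what remains testable after restricting to an arbitrary set. Independence itself takes $\tilde\Theta(n^{2/3}m^{1/3})$ samples for constant $\epsilon$ [2], and Diakonikolas and Kane [9] removed the logarithms. The analogous question for uniformity, whether a distribution is uniform on an unknown set, was posed by Batu and Canonne [1]. On $nm$ points it takes $\Theta((nm)^{2/3})$ samples [1, 10].

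When $E$ is known, quasi-independence is a classical hypothesis [13], with permutation tests whose validity is well understood [8, 18]. Seshadri and Ugander [16] prove lower bounds for a closely related problem in discrete choice, again with known supports. For unknown $E$, we know of no earlier upper bound below the $O(nm/\epsilon^2)$ samples that suffice to learn $A$.

**Our results.** Let $s_0=n^{6/7}m^{4/7}$. We prove that $\Omega(s_0)$ samples are necessary for all $2\le m\le n$ (Section 5). This is polynomially more than both $n^{2/3}m^{1/3}$ and $(nm)^{2/3}$.

We give a test that makes no assumption on $A$ and uses $\tilde O((s_0+(nm)^{3/4})\mathrm{poly}(\epsilon^{-1}))$ samples (Sections 3 and 4). The first term dominates when $m\le n^{3/5}$. For larger $m$, a variant uses $\tilde O(s_0\,\mathrm{poly}(\epsilon^{-1}))$ samples. It rejects every $\epsilon$-far distribution and accepts every restriction with survival probability at least $s_0/(nm)$. The lower bound holds for this variant too.

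One case is left open. For $m>n^{3/5}$ and arbitrarily small survival probability, we only place the complexity between $s_0$ and $\tilde O((nm)^{3/4})$. We do not optimize the dependence on $\epsilon$, and we make no claim about running time.

**Overview of our techniques.** A first sample of size $s$ reveals a small part of the support. We pass later samples that land in this part through a *sieve*, which permutes their second coordinates while keeping all pairs inside the revealed part. This is the weighted permutation distribution of [8, 18], and it preserves the law of a quasi-independent input.

Our main lemma is a converse: the sieve moves the mean of every input that is far from quasi-independent. The movement is measured by an entropy production, in the spirit of [5]. It can therefore be bounded below on a convenient portion of the data, where we estimate it through permanents, as in [7].

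The signal is of order $s^3/(nm)^2$, and it competes with collisions on heavier pairs. Most of these pairs cannot be recognized individually. We show that they can be covered by a small set with a short description, using a randomized version of the Kleitman–Winston container algorithm [15]. This reduces the variance to about $n^2/s$. The signal equals the standard deviation at $s=s_0$.

## 2 Preliminary tools

We call $i\in[n]$ a *row*, $j\in[m]$ a *column*, and $(i,j)$ a *cell*. Sets of cells are viewed as bipartite graphs. We write $|\cdot|$ and $\|\cdot\|$ for the $L_1$ and $L_2$ norms, and $A_1,A_2$ for the marginals of $A$. A positive vector on a set of cells is a *product* if it has the form $a_ib_j$.

A *Poisson table with means $x$* is a vector of independent $\mathrm{Poi}(x_e)$ counts. Drawing $\mathrm{Poi}(s)$ samples gives one with means $sA$, which we can thin or split into independent tables.

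Throughout the upper bounds, $0<\epsilon\le1$ and $L=\lceil\epsilon^{-1}\ln^2n\rceil$. The letter $C$ denotes a large absolute constant, chosen last. Exponents written $O(1)$ do not depend on $C$. We assume that $n$ is large and $n\ge L^{100C}$, since otherwise $\mathrm{poly}(L)$ samples suffice to learn $A$. All our sample sizes are then below $n^2$. "With high probability" means with probability $1-n^{-\omega(1)}$.

### 2.1 Violated triples

Call $A$ *far* if $|A-B|\ge\epsilon/2$ for every nonnegative array $B$ that is a product on its support. Normalizing $B$ at most doubles the distance, so a distribution that is $\epsilon$-far from quasi-independent is far.

For a positive vector $b$, the triple $(i,j,j')$ is *$\eta$-violated* if
$$\left|\ln\frac{A(i,j)}{b_j}-\ln\frac{A(i,j')}{b_{j'}}\right|>\eta .$$
A *random triple* has $i\sim A_1$, with $j,j'$ drawn independently from $A(\cdot\mid i)$.

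**Lemma 1** *If $A$ is far, then for every $b$, a random triple is $\epsilon/8$-violated with probability at least $\epsilon/4$.*

PROOF: Suppose not. In each row fix the $j'$ that minimizes the probability of a violation, and set $a_i=A(i,j')/b_{j'}$. Let $B(i,j)=a_ib_j$ if $A(i,j)>0$ and $(i,j,j')$ is not violated. Otherwise let $B(i,j)=0$. Then $|A-B|\le\epsilon/4+e^{\epsilon/8}-1<\epsilon/2$. ■

**Lemma 2** *There is a set $\mathcal B$ of $e^{O(m\log n)}$ positive vectors such that every positive $b$ has an approximation $\tilde b\in\mathcal B$ in the following sense. For all $j,j'$, the numbers $\ln(b_j/b_{j'})$ and $\ln(\tilde b_j/\tilde b_{j'})$ either differ by at most $n^{-10}$, or have the same sign and both exceed $20\ln n$ in absolute value.*

PROOF: Sort the numbers $\ln b_j$. Cap each gap between consecutive ones at $21\ln n$, and round it to a multiple of $n^{-11}$. Record the order and the gaps. ■

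### 2.2 Splitting

Splitting a row means sending each of its samples to a uniformly random copy of the row [9].

**Lemma 3** *Splitting rows or columns preserves quasi-independence, survival probability, and being far. Using $tL$ samples, we can split the rows into at most $n+t$ rows that with high probability have mass at most $2/t$ each. The analogous statement holds for columns.*

PROOF: For the first two properties, split $P_1,P_2$ and $E$ in the same way. For the third, let $B'$ be a product on its support in the split domain. Choose a random copy of every row and column, and multiply each selected entry of $B'$ by the numbers of copies of its row and column. The result is a product on its support. Its expected distance from $A$ equals the distance of $B'$ from the split distribution.

Finally, give row $i$ exactly $1+\lfloor t\hat A_1(i)\rfloor$ copies, where $\hat A_1$ is the empirical marginal, and apply a Chernoff bound. ■

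### 2.3 Expanders

A connected graph has *conductance* at least $\phi$ if every cut has at least $\phi$ times as many edges as the smaller of the degree sums of its two sides. In that case [6]:

- the second eigenvalue of its random walk is at most $1-\phi^2/2$;
- $\sum_v\deg(v)|f_v|\le\phi^{-1}\sum_{\text{edges }uv}|f_u-f_v|$ whenever $f$ has degree-weighted median zero.

We use a standard decomposition (cf. [14]).

**Lemma 4** *Consider a graph with at most $s\le n^2$ edges, and thresholds $t_v\ge0$ with $\sum_vt_v\le2\phi s$. After deleting $O(\phi s\log n)$ suitable edges and all isolated vertices, every component has conductance at least $\phi$, and every vertex $v$ has degree at least $t_v$.*

PROOF: Repeatedly delete a vertex of degree below its threshold, or a cut that violates the conductance bound in its component. Deletions of the first kind cost at most $\sum t_v$ edges. For the second kind, charge $\phi$ to each edge endpoint on the smaller side. An endpoint is charged $O(\log n)$ times. ■

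### 2.4 Tools from earlier work

Bregman's theorem [3] says that a 0/1 matrix with row sums $d_p$ has permanent at most $\prod_p(d_p!)^{1/d_p}$. The theorem of Egorychev and Falikman [11] says that a doubly stochastic $N\times N$ matrix has permanent at least $N!/N^N\ge e^{-N}$. We need two known consequences.

**Lemma 5** *Let $B$ be a nonnegative $N\times N$ matrix.*

1. *If $P$ is doubly stochastic and supported within the support of $B$, then $\ln\operatorname{per}B\ge\sum P\ln(B/P)-N$, where the sum is over entries.*
2. *If $B$ has entries at most $\gamma\le1$ and row sums $r_p$, then $\ln\operatorname{per}B\le\sum_p\big(r_p-2+O(\sqrt\gamma(1+r_p))\big)$.*

PROOF: (1) By continuity assume that $B$ is positive. Scaling a row or column changes both sides equally, and a positive matrix can be scaled to be doubly stochastic [17]. The right side is then at most $-N$.

(2) Row $p$ is $\gamma$ times a convex combination of 0/1 vectors with at most $d_p=\lceil r_p/\gamma\rceil$ ones. By multilinearity and Stirling's formula, $\operatorname{per}B\le\prod_p\gamma(d_p+O(\sqrt{d_p}))/e$. Now use $\ln t\le t-1$. ■

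The last tool is Markov's inequality applied to the square root of a likelihood ratio.

**Observation 6** *For data drawn from $P^*$, the probability that $P$ has likelihood at least that of $P^*$ is at most the affinity $\sum\sqrt{PP^*}$. For Poisson tables with means $x$ and $x'$, the affinity is $\exp(-\frac12\|\sqrt x-\sqrt{x'}\|^2)$.*

## 3 Testing quasi-independence

In this section $m\ge n^{1/4}$. By Lemma 3, after doubling $n$ and $m$ we may assume that rows have mass $O(1/n)$ and columns have mass $O(1/m)$. The test has a sample size $s$ and a group size $k$, with two settings:

- **(a)** $s=\lceil L^C\max\{s_0,(nm)^{3/4}\}\rceil$ and $k=2$;
- **(b)** $m\ge n^{3/5}$, $s=\lceil L^Cs_0\rceil$ and $k=2\lfloor\delta^3s_0/(2n)\rfloor$.

Here and below,
$$\delta=L^{-5},\qquad\phi=L^{-6},\qquad\gamma=L^{-120},$$
$$\lambda=\frac sn,\qquad\kappa=\frac sm,\qquad\mu=\frac s{nm},\qquad\tau=L^{100}\max\{1/\lambda,\mu\}.$$
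In both settings $\lambda\ge L^C$, $2\le k\le2\lambda/L^C$ and $\tau\le\delta$.

### 3.1 The sieve

Let $G$ be a simple bipartite graph with at most $s$ edges and known positive edge weights $\theta$. Put $\theta=0$ off $G$. Given a table $X$ on $G$, list its samples as $(i_p,j_p)$. The sieve picks a permutation $\pi$ with probability proportional to $\prod_p\theta(i_p,j_{\pi(p)})$, and outputs the table $Y$ of the pairs $(i_p,j_{\pi(p)})$.

Among tables with the same row and column sums (*margins*) as $X$, the output has law
$$P_\theta(Y)\propto\prod_e\theta_e^{Y_e}/Y_e!.$$
The normalizing constant is the permanent of $(\theta(i_p,j_{p'}))_{p,p'}$, divided by a factor that depends only on the margins. A Poisson table with means $\rho$, conditioned on its margins, has law $P_\rho$. Multiplying the weights by a product does not change these laws. This gives the following (cf. [18]).

**Observation 7** *If $X$ is a Poisson table with means $\rho$ and $\rho/\theta$ is a product, then $Y$ has the same distribution as $X$.*

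Our converse places no structural condition on $G$ outside a subgraph $H$, which the sieve need not know.

**Lemma 8** *Let $X$ be a Poisson table with means $\rho$, and suppose that $\ell=\ln(\rho/\theta)$ has entries in $[-L,L]$. Let $0<\nu\le1$, and let $H\subseteq G$ have components of conductance at least $\phi$. Suppose that every edge $(i,j)$ of $H$ satisfies*
$$\rho_{ij}\ge\nu\quad\text{and}\quad\nu\deg_H(i)\deg_H(j)\ge1/\gamma.$$
*If $z\in[-\frac12,\frac12]^H$ sums to zero at every vertex, then*
$$\mathrm E\langle X-Y,\ell\rangle\ge\nu\sum_{e\in H}\left(z_e\ell_e-z_e^2-L^{-10}\right).$$

We first show that a sparse sample of $H$ admits many rearrangements. For this purpose suppose that $H$ is connected, and let $v=\nu|H|$, where $|H|$ counts edges. Put $h(i,j)=1/(\nu\deg_H(i)\deg_H(j))\le\gamma$ on $H$, and $h=0$ elsewhere. For edges $e=(i,j)$ and $e'=(i',j')$, define
$$Q(e,e')=h(i,j')(1-z_{ij'}).$$
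Since $z$ sums to zero at each vertex, $\nu Q$ is doubly stochastic. For samples $p,p'$, we write $Q(p,p')$ for the value at their edges.

**Lemma 9** *Draw a Poisson table with mean $\nu$ on each edge of $H$. There is a matrix $F$, indexed by its samples, with zero diagonal and $0\le F\le Q$, such that each sample has equal row and column sums, these sums are at most 1, and $\mathrm E\sum F\ge(1-O(L^{-18}))v$.*

PROOF: The operator $\nu Q$ averages a function over the edges at each column, and then takes a Markov step that preserves the degree measures. Its output depends only on the row. On mean-zero functions of the row, the first averaging contracts the $L_2$ norm by $1-\phi^2/2$. Hence for $t\ge t_0=L^{13}$, all entries of $(\nu Q)^t$ are $(1\pm\gamma)/|H|$.

Assign each sample to a random one of $r=L^{14}+1$ cyclically ordered layers. The layers are independent Poisson processes with intensity $\nu/r$ and total mass $w=v/r$. Let $q_t$ be the $t$-step transition density with respect to this intensity, so that $q_1=rQ$. Then $q_t\le\gamma':=2r\gamma$ for all $t\ge1$, and $wq_t=1\pm\gamma$ for $t\ge t_0$.

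Consider the cycles that visit one sample in each layer, in order. Give each the weight $w\prod q_1$, with the product taken over its arcs. An arc $(p,p')$ between consecutive layers then carries total weight $q_1(p,p')\Phi$, where $\Phi/w$ is the sum of $\prod q_1$ over the return paths from $p'$ to $p$. Given $p$ and $p'$, we have $\mathrm E\Phi=wq_{r-1}(p',p)=1\pm\gamma$.

Expand $\mathrm E\Phi^2$ according to the set of intermediate layers in which the two return paths use the same sample. The empty set contributes $(\mathrm E\Phi)^2$. A set of $c\ge1$ layers cuts the paths into segments of lengths $t_1,\dots,t_{c+1}$, and contributes
$$w^2\int\prod_aq_{t_a}^2\le w^2q_{r-1}(p',p)\prod_a\max q_{t_a}\le2w\prod_a\max q_{t_a}.$$
If some $t_a\ge t_0$, this is at most $4\gamma'^c$. Otherwise $c\ge L$, so $w\le2^c$, and it is at most $2(2\gamma')^c$. Summing over the sets gives $\mathrm E(\Phi-1)^2=O(r^2\gamma)$.

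Let $\eta=L^{-30}$. Call an arc $(p,p')$ *bad* if $\Phi>1+\eta$, or if the sum of $q_1(p,\cdot)$ over the next layer exceeds $1+\eta$. Apart from the term $q_1(p,p')\le\gamma'$, that sum has mean 1 and variance at most $\gamma'$. By Chebyshev's inequality,
$$\mathrm E[\Phi\,1_{\rm bad}]\le\Pr[\text{bad}]+\mathrm E|\Phi-1|=O(L^{-32}).$$

The expected sum of $q_1$ over all arcs is $v$. So deleting every cycle that has a bad arc removes expected arc weight $O(rL^{-32}v)=O(L^{-18}v)$. Divide the remaining arc weights by $(1+\eta)^2$. The result is balanced at each sample, because it is a combination of cycles. It is at most $q_1$ on each arc, and its row sums are at most 1.

Let $F$ be its average over the assignment of layers. Since $p'$ lies in the layer after $p$ with probability $1/r$, we get $F\le Q$. ■

PROOF OF LEMMA 8: Given the margins, $\ln(P_\rho/P_\theta)$ equals $\langle\cdot,\ell\rangle$ plus a constant. Therefore
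$$\mathrm E\langle X-Y,\ell\rangle=\mathrm E\,\mathrm{KL}(P_\rho\|P_\theta)+\mathrm E\,\mathrm{KL}(P_\theta\|P_\rho)\ge\mathrm E\,\mathrm{KL}(P_\rho\|P_\theta).$$

Under both laws, mark each sample on an edge $e\in H$ with probability $\nu/\rho_e$. This leaves the divergence unchanged. By the chain rule, conditioning on the unmarked table cannot increase it on average. Given the unmarked table, the marked table $X^\circ$ has fixed margins. Its weights are $\nu$ under the first law and $\nu e^{-\ell}$ under the second. Both laws factor over the components of $H$, so we may assume that $H$ is connected.

Unconditionally, $X^\circ$ is a Poisson table with means $\nu$. Index the matrices $B_0(p,p')=h(i_p,j_{p'})$ and $B_1(p,p')=(he^{-\ell})(i_p,j_{p'})$ by its samples. Since $h$ is a product on $H$, the remaining divergence is
$$\mathrm E\left[\langle X^\circ,\ell\rangle+\ln\operatorname{per}B_1-\ln\operatorname{per}B_0\right].\tag{1}$$
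The first term has mean $\nu\sum_H\ell_e$. The entries of $B_0$ have expected sum at most $(1+\gamma)v$. So Lemma 5(2) gives $\mathrm E\ln\operatorname{per}B_0\le-v+O(\sqrt\gamma\,v)$.

For $B_1$, complete the matrix $F$ of Lemma 9 along the diagonal to a doubly stochastic $P$, and apply Lemma 5(1). The diagonal of $P$ has expected sum $O(L^{-18}v)$, and $\ln(B_1/P)\ge-2L$ there. Off the diagonal, $\ln(B_1/P)\ge\psi:=-\ell-\ln(1-z)$, where $|\psi|\le2L$. Moreover,
$$\mathrm E\sum_{p\ne p'}(Q-F)=O(L^{-18}v),\qquad\mathrm E\sum_{p\ne p'}Q\psi=\nu\sum_H(1-z_e)\psi_e.$$
Hence $\mathrm E\ln\operatorname{per}B_1\ge\nu\sum_H(1-z_e)\psi_e-v-O(L^{-17}v)$. Substitute into (1), and use $-(1-z)\ln(1-z)\ge z-z^2$ and $\sum_Hz_e=0$. ■

### 3.2 Leveling the cells

To control the variance, we must thin or delete heavy cells without being able to estimate their probabilities one by one. The next lemma says that the cells to delete have a short description.

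**Lemma 10** *Let $S$ be a set of cells and let $D\ge1$. There is a family of at most $(n+1)^{Lm/D}$ subsets of $S$, called containers, each with at most $2D$ cells per row, with the following property. Let $u$ be a product on $S$ with column sums at most $c$. Let $J$ be a set of columns, and let $I$ be a set of rows that each have at most $D$ neighbors outside $J$. Then some container $F$ satisfies*
$$\sum_{i\in I}\ \max_{j:(i,j)\in S\setminus F}u_{ij}=O(c|J|/D),$$
*where an empty maximum is zero. The same holds with the roles of rows and columns exchanged.*

PROOF: Consider lists of at most $Lm/D$ rows, with repetitions allowed. A list *covers* a column if at least $L$ of its entries are adjacent to that column. A list defines a container as follows. For each row, take the shortest prefix, if there is one, that leaves at most $2D$ of its neighbors uncovered. Include the cells joining the row to those neighbors.

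Write $u_{ij}=a_ib_j$. We build a list at random. Each row $i\in I$ rings at the times of an independent Poisson process of rate $a_i$. A row is *active* while it has more than $2D$ uncovered neighbors. Whenever an active row rings, it is appended to the list.

Each new entry is adjacent to more than $D$ uncovered columns of $J$. So the list never has more than $L|J|/D$ entries. Let $t_i$ be the time at which row $i$ ceases to be active. By optional stopping, row $i$ is appended $a_i\mathrm Et_i$ times in expectation. Thus with probability at least $1/2$,
$$\sum_{i\in I}a_it_i\le2L|J|/D.$$

The neighbors of column $j$ ring at total rate at most $c/b_j$. So with high probability, no column $j$ is covered before time $Lb_j/(2c)$. Fix an outcome in which both events hold. If $i\in I$ and $(i,j)\in S\setminus F$, then $j$ is covered by time $t_i$. Hence $u_{ij}\le2ca_it_i/L$, and we sum over $i$. ■

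**Theorem 11** *Let $S$ be a known set of at most $s$ cells, with $O(\lambda)$ in each row and $O(\kappa)$ in each column. Suppose that $x=sA$ lies in $[n^{-10},2L]$ on $S$. There is an algorithm that uses $O(s)$ samples and returns either FAIL or a vector $\theta\in[0,1]^S$. With probability $1-o(1)$, it does not fail if $A$ is quasi-independent. For every $A$, with probability $1-o(1)$, it either fails or $y=\theta x$ satisfies:*

1. *$\|y\|^2\le L^{O(1)}\tau^2s$;*
2. *the row sums of $y$ are at most $2L^6\tau\lambda$, and the column sums are at most $2L^6\tau\kappa$;*
3. *$y_e\ge\min\{x_e,\tau/2\}$ on all but $O(\delta s)$ cells of $S$.*

PROOF: Let $\mathcal P$ consist of the vectors $e^{f_i-g_j}$ on $S$, where all $f_i,g_j$ are multiples of $n^{-10}$ in $[-n^2,n^2]$. Every table below is drawn afresh.

> **Algorithm** *Level*$(S)$
>
> (1) Draw a table with means $x$, and let $\hat x\in\mathcal P$ maximize its likelihood. Set $\theta=\min\{1,\tau/\hat x\}$.
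>
> (2) Draw a table with means $\theta x$. Delete the rows with count above $L^6\tau\lambda$ and the columns with count above $L^6\tau\kappa$. If this deletes more than $\delta s$ cells, FAIL.
>
> (3) Divide the remaining cells into $S_0=\{\hat x<\tau\}$ and $S_1=\{\hat x\ge\tau\}$. Prune $S_1$ by Lemma 4, with thresholds $\phi\lambda$ for rows and $\phi\kappa$ for columns.
>
> (4) Let $\mathcal F$ consist of all unions of a row container of $S_0$, a row container of $S_1$, and a column container of $S_1$. Use $D=\delta\lambda$ for rows and $D=\delta\kappa$ for columns.
>
> (5) Draw two tables with means $\theta x$. Let $N_1(\cdot)$ count the cells hit in the first, and $N_2(\cdot)$ the cells hit in both. Find $F\in\mathcal F$ with
> $$N_2(S_0\setminus F)\le L^{20}\tau^2s,\qquad\frac{N_2(S_1\setminus F)}{\tau^2}-\frac{2N_1(S_1\setminus F)}\tau+|S_1\setminus F|\le20\delta s.$$
> If there is none, FAIL.
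>
> (6) Reset $\theta$ to zero on $F$ and on all deleted cells, and return it.

For the $\theta$ of step (1), put $u=\theta x/\tau$ and $\bar u=(1-e^{-\tau u})/\tau$. Since $\tau u\le2L$, we have $\bar u\le u\le(1+2L)\bar u$. With high probability, the rows kept in step (2) have $u$-sums at most $2L^6\lambda$, and the deleted rows have $u$-sums at least $L^6\lambda/2$. The same holds for columns, with $\kappa$ in place of $\lambda$.

Since $n/\kappa=m/\lambda$, we have $\ln|\mathcal F|=O(L^7m/\lambda)$. On the other hand, $\tau^2s\ge L^{200}n/\lambda$. So by Chernoff and union bounds, with high probability every set $S'$ examined in step (5) satisfies
$$\Big|N_t(S')/\tau^t-\sum_{S'}\bar u^t\Big|\le\delta\Big(\sum_{S'}\bar u^t+s\Big),\qquad t=1,2.$$
In particular, the second statistic in step (5) is within $\delta(2\Delta+10s)$ of $\Delta=\sum_{S_1\setminus F}(\bar u-1)^2$.

Suppose that the algorithm does not fail. Then $\sum_{S_0\setminus F}\bar u^2=O(L^{20}s)$ and $\Delta=O(\delta s)$, which gives property 1. Step (2) gives property 2. Only $O(\delta s)$ cells are reset to zero. On $S_0\setminus F$ we have $y=x$, and at most $4\Delta$ cells of $S_1\setminus F$ have $u<1/2$. This gives property 3.

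Now let $A$ be quasi-independent. Solving along a spanning forest of $S$ gives $x_{ij}=e^{f_i-g_j}$ with $|f_i|,|g_j|=O(n\log n)$. So the table of step (1) is within $o(1)$ in total variation of a table with means in $\mathcal P$. As $\ln|\mathcal P|=O(n\log n)$, Observation 6 gives $\|\sqrt x-\sqrt{\hat x}\|^2\le Ln$ with probability $1-o(1)$. Consequently,
$$\sum_{\hat x\ge\tau}(\sqrt u-1)^2\le Ln/\tau\le L^{-99}s,\qquad\sum_Su\le3s.\tag{2}$$
By the second bound, step (2) deletes $O(s/L^6)$ cells and does not fail. It remains to exhibit $F$. Note that $u$ is a product on each of $S_0$ and $S_1$.

On $S_0$, apply Lemma 10 with all rows and all columns. Multiplying its bound by the bound on the row sums gives $\sum u^2=O(L^{17}s)$ outside a container.

On $S_1$, write $u_{ij}=e^{f_i-g_j}$ with new potentials $f,g$, shifted to have joint degree-weighted median zero in each component. Clip them to $[-1,1]$. The clipped values differ across an edge by at most $\min\{2,|\ln u|\}=O(|\sqrt u-1|)$. By conductance, Cauchy–Schwarz and (2), the vertices with potential outside $(-1,1)$ have total degree at most $L^{-43}s$. Hence the set $J$ of such columns has size at most $L^{-37}m$.

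Let $I=\{i:e^{f_i}\ge L^{12}\}$. By the bound on its sum, a row of $I$ has at most $\delta\lambda$ neighbors outside $J$. Lemma 10 now gives a container outside of which the rows of $I$ contribute
$$O\!\left(L^6\lambda\cdot L^6\kappa|J|/(\delta\lambda)\right)=O(L^{-20}s)$$
to $\sum u^2$. A column container does the same for the columns with $e^{-g_j}\ge L^{12}$.

These rows and columns contain every cell of $S_1$ with $u>L^{24}$. On the other cells, $(u-1)^2\le4L^{24}(\sqrt u-1)^2$, and (2) applies. So $\sum_{S_1\setminus F}(u-1)^2\le\delta s$ for the union $F$ of the three containers. Since $|\bar u-1|\le|u-1|+\tau$, we get $\Delta\le3\delta s$, and $F$ passes step (5). ■

### 3.3 Detecting a nonzero mean

For a far input, the coordinates of the sieve's output may be strongly correlated. The following lemma lets us avoid computing their covariances.

**Lemma 12** *Let $1\le K,\sigma\le n^2$. Let $W,W'$, $W_1,\dots,W_K$ and $W'_1,\dots,W'_K$ be independent copies of a random vector. Suppose that $K^2\|\mathrm EW\|^2\ge\sigma$, that $|\langle W,W'\rangle|\le\sigma/L$ with high probability, and that $\mathrm E\|W\|^4\le n^{O(1)}$. Then with probability at least $1/200$,*
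$$\max_{a,b}|\langle W_a,W'_b\rangle|>\frac\sigma{LK}\qquad\text{or}\qquad\sum_{a,b}\langle W_a,W'_b\rangle>\frac\sigma4.\tag{3}$$

PROOF: Values of $|\langle W,W'\rangle|$ above $\sigma/L$ contribute $n^{-\omega(1)}$ to its first two moments. Say that two vectors *clash* if their inner product exceeds $\sigma/(LK)$ in absolute value. Let $B$ be the set of vectors that clash with $W'$ with probability more than $1/K$. If $\Pr[W\in B]\ge1/(100K)$, a clash occurs with probability at least $(1-e^{-1/100})(1-e^{-1})>1/200$.

Otherwise let $U=W1_{W\notin B}$, and define $U',U_a,U'_b$ likewise. Then
$$\|\mathrm E(W-U)\|^2=\mathrm E[\langle W,W'\rangle1_{W,W'\in B}]\le\sigma/(LK^2),$$
so $\sigma':=K^2\|\mathrm EU\|^2\ge\sigma/2$.

Let $N$ count the clashing pairs $(U_a,U'_b)$. Each of them is also a clash between the original vectors. By the definition of $B$, we have $\mathrm EN^2\le\mathrm EN\,(3+\mathrm EN)$. So if $\mathrm EN\ge1$, a clash occurs with probability at least $1/4$.

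If $\mathrm EN<1$, then $U$ and $U'$ clash with probability below $K^{-2}$. The matrix $M=\mathrm EUU^\top$ then satisfies
$$\|M\|_F^2=\mathrm E\langle U,U'\rangle^2\le3\sigma^2/(LK)^2.$$
The sum $\sum_{a,b}\langle U_a,U'_b\rangle$ has mean $\sigma'$. Its variance is at most
$$K^2\|M\|_F^2+2K^3\|M\|_F\|\mathrm EU\|^2=O(\sigma'^2/L).$$
So it exceeds $\sigma/4$ with probability $1-o(1)$. It equals the sum in (3) with probability at least $0.98$. ■

### 3.4 Putting the pieces together

**Theorem 13** *There are tests with error probability at most $1/3$ that reject every distribution that is $\epsilon$-far from quasi-independent, and have the following guarantees.*

*(a) For $m\ge n^{1/4}$, the test accepts every quasi-independent distribution and uses $\tilde O((s_0+(nm)^{3/4})\mathrm{poly}(\epsilon^{-1}))$ samples.*

*(b) For $m\ge n^{3/5}$, the test accepts every restriction with survival probability at least $s_0/(nm)$ and uses $\tilde O(s_0\,\mathrm{poly}(\epsilon^{-1}))$ samples.*

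PROOF: We run the following algorithm in the corresponding setting, with
$$T=s\mu^2=\lambda\kappa\mu,\qquad\sigma=T/L^{20},\qquad K=\lfloor\delta\phi^2\gamma k\kappa\mu\rfloor.$$

> **Algorithm** *TestQuasiIndependence*$(A,s,k)$
>
> (1) Draw $s$ samples. Cut the samples of each row into consecutive groups of $k$, discarding the remainder. Let $G$ join each group to the columns that occur in it.
>
> (2) In setting (b), FAIL if more than $L\delta s$ samples share their cell with another sample of their group.
>
> (3) For a cell drawn $N>L$ times, set $\theta=\tau/N$. Run *Level* on the other cells that were drawn, and FAIL if it fails. Give each edge of $G$ the $\theta$ of its cell, and drop the edges with $\theta=0$.
>
> (4) Draw $2K$ independent Poisson tables on $G$ with means $y/K$, where $y=\theta sA$. From each table subtract the output of the sieve on it. Call the results $W_1,\dots,W_K,W'_1,\dots,W'_K$.
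>
> (5) If (3) holds, FAIL. Otherwise PASS.

In step (4), the values $\theta$ of the edges over any one cell sum to at most $L$. So $O(Ls)$ samples suffice to generate all the tables by thinning. We show that a run fails with probability $o(1)$ on the inputs to be accepted, and with probability at least $1/200-o(1)$ on far inputs. A constant number of runs then proves the theorem.

*Sizes.* With probability $1-o(1)$, the first sample has the following properties:

- each row has $O(\lambda)$ samples, and each column has $O(\kappa)$;
- every cell drawn has probability at least $n^{-10}$;
- a cell drawn $N>L$ times has $N/2\le sA\le2N$, and every other cell has $sA\le2L$;
- at most $L\delta s$ samples lie in cells with $sA<\delta\mu$.

Thus Theorem 11 applies. If *Level* does not fail, all but $O(L\delta s)$ of the original edges have $y_e\ge\delta\mu$. Also,
$$V:=\sum_{e\in G}y_e^2\le L^{O(1)}(n/\lambda+T)\le L^{O(1)-7C}T^2.\tag{4}$$
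The last step uses $T^2\lambda/n=(s/s_0)^7$ and $T\ge n^{2/7}$.

In setting (a), $K\ge L^{2C-O(1)}$. In setting (b), $K\ge L^{2C-O(1)}T_0$, where $T_0=n^{4/7}m^{-2/7}$, and $\tau=L^{100}/\lambda$. In both settings $K\le2T/L^C$, and the sum of $y$ over any group is at most $L^{O(1)}\le K$.

*Completeness.* Consider step (2). Let $R(i,j)=P_1(i)P_2(j)/(A_1(i)A_2(j))$. By Cauchy–Schwarz, $\mathrm E_A\sqrt R\le1$. So outside a set of mass $\delta$ we have $R\le\delta^{-2}$, and there
$$A(j\mid i)\le R(i,j)A_2(j)\,nm/s_0=O(n/(\delta^2s_0))=O(\delta/k).$$
The expected count in step (2) is therefore $O(\delta s)$, and the step fails with probability $o(1)$. Theorem 11 handles step (3).

By Observation 7, $\mathrm EW=0$. Furthermore, $\langle W,W'\rangle$ is a signed sum of four terms, each distributed as the inner product of two independent Poisson tables with means $y/K$. The means of these terms cancel, and each has variance at most $3V/K^2$. Truncating the summands at $L^2$ and applying Bernstein's inequality, with high probability
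$$|\langle W,W'\rangle|=O(\sqrt{LV}/K+L^3)\le\sigma/(LK).$$
The sum in (3) has mean zero and variance $O(V)=o(\sigma^2)$, by (4). So step (5) passes with probability $1-o(1)$.

*Soundness: the mean.* Let $A$ be far, and suppose that steps (2) and (3) do not fail. Pair up consecutive samples within each group.

With probability $1-o(1)$, the row counts of the first sample are within $o(\epsilon s)$ of $sA_1$ in the $L_1$ norm. At most $nk=o(\epsilon s)$ samples are discarded. Given the row counts, the pairs are independent. So by Lemma 1 and a Chernoff bound, with high probability every $\tilde b\in\mathcal B$ has at least $\epsilon s/16$ pairs that are $\epsilon/8$-violated. Since the cells drawn have probability at least $n^{-10}$, Lemma 2 shows that every positive $b$ has that many $\epsilon/10$-violated pairs.

Keep only the edges with $y_e\ge\delta\mu$. Apply Lemma 4 with thresholds $\phi k$ for groups and $\phi\kappa$ for columns, and call the result $H$. Only $o(\epsilon s)$ of the original edges are lost. By the choice of $K$, the graph $H$ meets the hypotheses of Lemma 8 with $\nu=\delta\mu/K$ and $\ell=\ln(sA/K)$.

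A violated pair consists of two distinct edges. Different pairs use disjoint edges, except for at most $L\delta s$ pairs in setting (b). Hence for all functions $f$ on groups and $g$ on columns,
$$\sum_{(i,j)\in H}|\ell_{ij}-f_i-g_j|\ge\frac{\epsilon s}{20}\cdot\frac\epsilon{10}.$$
By $L_1$–$L_\infty$ duality, some $z\in[-1,1]^H$ with zero vertex sums has $\langle z,\ell\rangle\ge\epsilon^2s/200$. Applying Lemma 8 to $\epsilon^2z/400$ gives $\langle\mathrm EW,\ell\rangle\ge\nu s/L^4$. Since $\|\ell\|^2\le L^2s$,
$$K^2\|\mathrm EW\|^2\ge\delta^2\mu^2s/L^{10}=\sigma.$$

*Soundness: the inner products.* The moment hypothesis of Lemma 12 holds because $\|W\|\le2|X|$. It remains to show that $|\langle W,W'\rangle|\le\sigma/L$ with high probability.

Call a vertex of $G$ *shared* if it is hit in both underlying tables. Let $N$ be the number of shared groups that are adjacent to a shared column. The sieve preserves margins, and with high probability no group has more than $L$ samples in a table. Thus $|\langle W,W'\rangle|\le4L^2N$.

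In setting (a), groups are shared independently, and the expected number of shared groups is at most
$$2V/K^2\le L^{O(1)}(s/T^2+\lambda^2/T)\le L^{O(1)-4C}T.$$
Here we used $T^3/s=s^8/(nm)^6\ge L^{8C}$ and $T/\lambda\ge L^{2C}$. A Chernoff bound finishes this case.

In setting (b), we use the relations
$$T_0^2=n^2/s_0\ge s_0/m,\qquad T_0^5=s_0(n/m)^2.$$
A column is adjacent in expectation to at most $L^{O(1)}\kappa/K^2\le1$ shared groups, so with high probability to at most $L$. The shared vertices therefore contain a matching of size at least $N/L$.

Each edge between shared vertices has a *witness*. It consists, in each of the two tables, of either one sample on that edge, or two distinct samples, one at each endpoint. The column sums of $y$ are at most $L^{O(1)}n/m$. So the expected number of pairs of an edge and a witness for it is at most
$$\sum_{e\in G}\left(\frac{y_e}K+\frac{L^{O(1)}n/m}{K^2}\right)^2\le\frac{2V}{K^2}+\frac{L^{O(1)}s(n/m)^2}{K^4}\le T_0.$$
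A sample touches at most two edges of a matching. So at least a fifth of the matching edges have pairwise disjoint witnesses. As in [12], the expected number of sets of $t$ such pairs with disjoint witnesses is at most $T_0^t/t!$. Taking $t=\lceil6T_0\rceil$ shows that $N=O(LT_0)$ with high probability. This suffices, since $\sigma\ge L^{3C-20}T_0$.

Lemma 12 now shows that step (5) fails with probability at least $1/200$. ■

## 4 Testing with few columns

When $m\le n^{1/4}$, we can learn the column factors accurately enough to use them directly. We then estimate a polynomial of degree four, as is done for conditional independence in [4].

**Theorem 14** *For $m\le n^{1/4}$, quasi-independence can be tested with $\tilde O(s_0\,\mathrm{poly}(\epsilon^{-1}))$ samples and error probability at most $1/3$.*

PROOF: Let $s=\lceil L^Cs_0\rceil$, so that $s\ge L^Cm^4$. By Lemma 3, we may pass to $n'\le n+2s$ rows in which $x=sA$ has row sums $d_i\le1$. For a positive vector $b$, write $\beta_{jj'}=b_j/(b_j+b_{j'})$ and
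$$Z(b)=\sum_i\sum_{j<j'}x_{ij}x_{ij'}\big((1-\beta_{jj'})x_{ij}-\beta_{jj'}x_{ij'}\big)^2.$$
Say that $j$ *beats* $j'$ in a row if the row has exactly three samples, two in column $j$ and one in column $j'$.

> **Algorithm** *TestFewColumns*$(A,s)$
>
> (1) Draw a Poisson table with means $x$. Choose $\hat b\in\mathcal B$ to maximize the product of $\hat\beta_{jj'}$ over all occasions on which a column $j$ beats a column $j'$.
>
> (2) Draw a second table. Estimate $Z(\hat b)$ by expanding it and replacing each power $x_{ij}^t$ with the $t$-th falling factorial of the count of $(i,j)$.
>
> (3) If the estimate exceeds $L\sqrt s$, FAIL. Otherwise PASS.

The estimate is unbiased given $\hat b$. A row with $N$ samples contributes $O(N^4)$ in absolute value. So the variance is $O(\sum_id_i)=O(s)$.

Suppose that $A$ is quasi-independent with column factors $b$. Row $i$ produces a contest between $j$ and $j'$ with probability
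$$w_{ijj'}=e^{-d_i}x_{ij}x_{ij'}(x_{ij}+x_{ij'})/2,$$
and $j$ wins it with probability $\beta_{jj'}$. Replacing the winning probabilities by those of the approximation $\tilde b\in\mathcal B$ changes the law of the contests by $o(1)$. With $w$ fixed, the affinity between the laws given by $\tilde b$ and by another vector $b'$ is at most $\exp(-\frac12\sum w(\tilde\beta-\beta')^2)$.

By Observation 6, with probability $1-o(1)$ we have $\sum w(\beta-\hat\beta)^2=O(m\log n)$. Then
$$Z(\hat b)=\sum x_{ij}x_{ij'}(x_{ij}+x_{ij'})^2(\beta_{jj'}-\hat\beta_{jj'})^2=O(m\log n)\le\sqrt s,$$
and the test passes with probability $1-o(1)$.

Suppose that $A$ is far. Apply Lemma 1 to $\hat b$. Discard the triples with $d_i<\epsilon s/(16n')$, and those with $\min\{x_{ij},x_{ij'}\}<\epsilon s/(16n'm)$. The remaining violated triples have probability at least $\epsilon/16$. Each of them satisfies
$$|(1-\hat\beta_{jj'})x_{ij}-\hat\beta_{jj'}x_{ij'}|=\Omega(\epsilon\min\{x_{ij},x_{ij'}\}).$$
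A triple has probability $x_{ij}x_{ij'}/(sd_i)$, so
$$Z(\hat b)=\Omega\!\left(\frac{\epsilon^6s^4}{n'^3m^2}\right)=\Omega\!\left(\epsilon^6\min\left\{\frac{s^4}{n^3m^2},\frac s{m^2}\right\}\right)\ge2L\sqrt s.$$
The test fails with probability $1-o(1)$. ■

## 5 Lower bound for testing quasi-independence

**Theorem 15** *For sufficiently large $n$ and all $2\le m\le n$, distinguishing quasi-independent distributions from $(1/120)$-far ones with error probability at most $1/3$ requires $\Omega(n^{6/7}m^{4/7})$ samples. For $m\ge n^{3/5}$, this holds even if the quasi-independent inputs have survival probability at least $s_0/(nm)$.*

PROOF: As in [2], we hide the informative rows among rows that are the same in both cases. Here the hiding rows have small supports. The informative rows match two moments as in [10], or three moments as in [4].

Let $s=cs_0$ for a small constant $c$, and put
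$$\lambda=s/n,\qquad\mu=\lambda/m,\qquad\Lambda=\max\{1,\lambda\},\qquad\pi=\min\{1,\lambda\}/2.$$
Then $\lambda^7/m^4=c^7/n$ and $\Lambda^2\le m$.

We generate an array $x$ with independent rows. With probability $\pi$, a row is a *hiding row*: each entry is independently $1/\Lambda$ with probability $\Lambda^2/m$, and zero otherwise. In every other row, the entries are independent copies of $\mu U$, where $U$ is chosen as follows.

- In the NO case, $U=U_0$ is uniform on $\{1/2,3/2\}$.
- In the YES case with $\lambda\ge1$, $U=U_1$ equals $5/4$ with probability $4/5$, and zero otherwise.
- In the YES case with $\lambda<1$, the whole row uses $U_1\equiv1$ with probability $3/4$. Otherwise it uses $U_2$, which is uniform on $\{0,2\}$.

Let $\omega_t$ be the probability of type $U_t$ in the YES case. The mixture matches the first two moments of $U_0$ when $\lambda\ge1$, and the first three when $\lambda<1$. By Chebyshev's inequality, $s/2\le|x|\le2s$ with probability $1-o(1)$. Let $A=x/|x|$.

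In the YES case every row is constant on its support. So $A$ is quasi-independent, with $P_2$ uniform and $P_1$ proportional to these constants. If $m\ge n^{3/5}$, the constants are at most $2/\lambda$. The survival probability is then at least $\lambda\mu/4\ge s_0/(nm)$.

In the NO case, divide the columns into $\lfloor m/2\rfloor$ disjoint pairs. With probability $1-o(1)$, every pair shows each of the patterns $(\mu/2,3\mu/2)$ and $(3\mu/2,\mu/2)$ in at least $n/10$ rows. Consider an array that is a product on its support, and order a pair so that $b_j\ge b_{j'}$. In each row with the first pattern, the array either vanishes on one of the two cells or has its first entry at least as large as its second. Either way it errs by at least $\mu/2$. So $A$ is at distance at least $(m/3)(n/10)(\mu/2)/(2s)=1/120$ from quasi-independence.

We now compare the Poisson tables with means $x$ in the two cases. Let $q$ be the law of one count in a hiding row, and let $p_t$ be the law of $\mathrm{Poi}(\mu U_t)$. Use the norm $\|f\|_q^2=\sum_rf(r)^2/q(r)$ and its tensor powers. We have $q(0)\ge1/e$, and $q(r)\ge\Lambda^{2-r}/(e\,m\,r!)$ for $r\ge1$.

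**Claim 16** *(1) Let $U,U'\in[0,2]$ have equal moments of all orders below $d$, where $d\in\{2,3,4\}$. Then the difference $f$ of the laws of $\mathrm{Poi}(\mu U)$ and $\mathrm{Poi}(\mu U')$ satisfies $\|f\|_q^2=O(m\Lambda^{d-2}\mu^{2d})$. (2) For every $t$, $\|p_t-q\|_q^2=O(1/m)$.*

PROOF: (1) Taylor expansion gives $|f(r)|=O(\mu^d)$ for $r<d$. For $r\ge d$ we have $|f(r)|\le(2\mu)^r/r!$. Sum these bounds, using $\mu^2\Lambda\le1$.

(2) The terms with $r\ge2$ total at most $\sum_{r\ge2}(q(r)+p_t(r)^2/q(r))=O(1/m+m\mu^4)=O(1/m)$. For $r\le1$, we have $q(r)=\Omega(1/m)$ and $|p_t(r)-q(r)|=O(1/m)$. When $\lambda\ge1$, the latter holds because the two random rates have equal means and second moments $O(1/m)$. When $\lambda<1$, it holds because both means are at most $1/m$. ■

Write $g_t=p_t-q$, which is orthogonal to the unit vector $q$. Put $\Delta_t=p_t-p_0$ and $R=\max_t\|g_t\|_q=O(m^{-1/2})$. By orthogonality,
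$$\Xi:=\Big\|\sum_{t\ge1}\omega_tp_t^{\otimes m}-p_0^{\otimes m}\Big\|_q^2=\sum_{r=1}^m\binom mr\Big\|\sum_{t\ge1}\omega_tg_t^{\otimes r}-g_0^{\otimes r}\Big\|_q^2.$$
By Taylor expansion around $g_0$, the $r$-th norm on the right is at most
$$rR^{r-1}\Big\|\sum_t\omega_t\Delta_t\Big\|_q+\binom r2R^{r-2}\max_t\|\Delta_t\|_q^2.$$
Since $mR^2=O(1)$, summing gives
$$\Xi=O\Big(m\Big\|\sum_t\omega_t\Delta_t\Big\|_q^2+m^2\max_t\|\Delta_t\|_q^4\Big).$$

If $\lambda\ge1$, apply Claim 16 with $d=3$. The first term is $O(\lambda^7/m^4)$, and the second is its square. If $\lambda<1$, use $d=4$ for the first term and $d=2$ for the second, to get $\Xi=O(\lambda^8/m^4)$. In both cases $\Xi=O(\pi c^7/n)$.

In either case the law of the counts in a row is at least $\pi q^{\otimes m}$ pointwise. So the $\chi^2$ divergence between the two row laws is at most $\Xi/\pi=O(c^7/n)$. The rows are independent, and hence the two tables are within $O(c^{7/2})$ in total variation.

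With probability $1-o(1)$, a table contains at least $s/4$ samples. Given $x$ and their number, these samples, taken in random order, are independent draws from $A$. A test using $s/4$ samples would therefore distinguish the two tables with advantage $1/3-o(1)$. This is impossible when $c$ is small. ■
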